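# The Data Cost of Cooperative Event-Triggered Gaussian Process Learning with Smooth Kernels in Randomly Perturbed Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative Gaussian process (GP) learning for multi-agent control, agents keep their own data and fuse the predictions of their neighbors. This paper determines how many measurements such cooperation saves. We consider $N$ agents, an unknown field on $\mathbb R^d$ with $d\ge2$, a Matérn kernel of non-integer smoothness $\nu>1$, and arbitrary bounded references shifted by independent Laplace offsets. Every agent must keep its fused posterior standard deviation below $\varepsilon$, where $\varepsilon$ is below the noise level and polynomially small in $N$. For every communication graph, we find the optimal worst-case expected number of measurements up to a factor $N^{o(1)}\log^3(1/\varepsilon)$. Even on the complete graph, exchanging means and variances saves only a factor of about $N^{1/\nu}$, whatever the trigger and the fusion weights. Exchanging predicted derivatives up to order $\lfloor\nu\rfloor$ raises the saving to about $N$, and no lower order does. The lower bound allows centralized, clairvoyant triggers. The upper bounds are attained by a distributed trigger with a closed-loop tracking guarantee.

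## I. Introduction

Gaussian process regression is widely used to compensate unknown dynamics in multi-agent systems (MASs), because each prediction comes with a measure of its uncertainty. Its cost grows quickly with the amount of data, and two remedies are common. Event-triggered learning takes a measurement only when the uncertainty is too large [2]. Cooperative learning lets an agent fuse the predictions of its neighbors [3], usually by a product or mixture of experts [7], [8].

Dai et al. [1] combine the two remedies for formation control. They design centralized and distributed triggers, bound the tracking error and exclude Zeno behavior. Later work treats decentralized triggers [4], the selection of neighbors [5] and computational delays [6]. Data efficiency is the purpose of the construction in [1], but it is assessed there only by simulation. For a single system, information-gain arguments bound the number of measurements [9], [10]. They do not say what an agent gains from having neighbors.

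The statistical theory of aggregation does not settle this either. Bachoc et al. [11] construct designs on which variance-based aggregation is inconsistent, because poor experts receive too much weight. Szabó and van Zanten [12] show, in a model with identically distributed local data, that some aggregation rules lose the centralized rate while suitably tuned rules keep it. In a MAS, the local data lie on different trajectories and are chosen by the trigger.

In cooperative online learning, the graph enters through its independence number [13] or its clique cover number [14]. There, neighbors share the feedback itself. To our knowledge, the data cost of sharing only predictions of a smooth function has not been determined, even on the complete graph.

### A. Contribution and Structure

Suppose that an agent answers a query at $x$ with its posterior for the derivatives of the unknown function at $x$ up to order $k$. The architecture of [1] is the case $k=0$. Under the assumptions summarized in the abstract, and with noise variance $\sigma_o^2$, we prove that a constant times

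$$\sigma_o^2\,\varepsilon^{-2-d/\nu}\;\Gamma_{(k+1)/\nu}(\mathcal G)$$

measurements are necessary in the worst case (Theorem 1). The graph parameter $\Gamma_s$ is defined in (1). For $k=0$ and $k=\lfloor\nu\rfloor$, this number also suffices up to $N^{o(1)}\log^3(1/\varepsilon)$ (Theorem 3). Up to that factor, there are three consequences.

1. The cost of sharing predictions is governed by $\Gamma_{1/\nu}$, which is at least $N^{1-1/\nu}$ on every graph. The smoother the kernel, the less cooperation saves.
2. Neither the fusion weights nor centralization changes the worst case. A clairvoyant trigger that adds the precisions of all neighbors does no better than a distributed trigger that trusts one neighbor at a time.
3. With $k=\lfloor\nu\rfloor$, the graph factor falls to the independence number, which is optimal even if neighbors share their raw data. For the Matérn-$3/2$ kernel, it is enough to add the gradient to each message.

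The main tool for $k=0$ is a lower bound on the volume of the region in which a model is accurate, valid for data of arbitrary geometry (Theorem 2). Its proof uses Vitushkin's covering bound and Yomdin's method of Taylor approximation across scales [15], [16]. Remez-type inequalities for smooth functions [17] are related, but they bound a supremum rather than this volume.

Section II states the problem. Section III describes cooperative learning and proves the lower bound. Section IV constructs and analyzes the trigger. Section V gives examples, and Section VI concludes.

### B. Notation and Graph Theory

For vectors, $|\cdot|$ is the maximum norm, and $Q(x,r)=\{y:|y-x|\le r\}$. For a cube $Q$, the cubes $3Q$ and $5Q$ are its concentric dilations. We fix $d\ge2$ and a non-integer $\nu>1$, and put $m=\lfloor\nu\rfloor$, $\mu=\binom{m+d}{d}$ and $\ell=\log(1/\varepsilon)$. The vector $\phi(y)\in\mathbb R^\mu$ lists the monomials of degree at most $m$. The *$k$-jet* $T_x^kg$ lists the partial derivatives of $g$ at $x$ up to order $k$, starting with $g(x)$.

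The positive constants $c,C$ may change from line to line. They may depend on $d$, the kernel, and the parameters $a,\bar f,\zeta$ introduced below. They do not depend on the graph, the references, $\varepsilon$ or $\sigma_o$.

Predictions are exchanged over an undirected graph $\mathcal G$ on $\mathcal V=\{1,\dots,N\}$ and are not relayed. The neighbor set of agent $i$ is $\mathcal N_i$, and $\alpha(\mathcal G)$ is the independence number. Let $\Delta(S)$ be the maximum degree of the subgraph induced by $S$, and define

$$\Gamma_s(\mathcal G)=\max_{\emptyset\ne S\subseteq\mathcal V}\frac{|S|}{(1+\Delta(S))^{s}}.\tag{1}$$

Greedy coloring gives $|S|\le\alpha(\mathcal G)(1+\Delta(S))$. Hence $\Gamma_s=\alpha$ for $s\ge1$, and

$$\max\{\alpha,N^{1-s}\}\le\Gamma_s\le\alpha^sN^{1-s},\qquad 0<s\le1.\tag{2}$$

## II. Problem Setting and Preliminaries

### A. Multi-Agent System

After feedback linearization of the known dynamics, the position $p_i\in\mathbb R^d$ of agent $i$ obeys

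$$p_i^{(n)}=u_i+f(p_i),$$

where $n\ge1$. The unknown field $f:\mathbb R^d\to\mathbb R^d$ is common to all agents. This is the model of [1] with $f$ depending on position only. Agent $i$ starts on its reference $p_l(t)+s_i(t)+\xi_i$, which consists of a leader trajectory, a time-varying formation shape and a constant offset.

**Assumption 1.** The $C^n$ functions $p_l$ and $s_i$ are deterministic. The offsets $\xi_i$ are independent with density $\varrho(\xi)=(2a)^{-d}e^{-\|\xi\|_1/a}$, for a fixed $a\in(0,1]$.

Assumption 1 is a smoothed-analysis model in the sense of [18]. The references are arbitrary, but they cannot be aligned with each other to arbitrary precision. A designer can enforce it by perturbing the formation once. The scale $a$ may be small, at the price of larger constants. We will often use

$$\varrho(\xi+y)\le e^{d|y|/a}\varrho(\xi).\tag{3}$$

### B. Distributed Control Law

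Let $\mathcal L$ be the Laplacian of the possibly directed control graph. Let $\mathcal B=\mathrm{diag}(b_{ii})$, with $b_{ii}\in\{0,1\}$, mark the agents that observe the leader. For a monic Hurwitz polynomial $\varpi$ of degree $n-1$, put $\psi_i=\varpi(\partial_t)(p_i-p_l-s_i-\xi_i)$. The controller of [1] is

$$u_i=-c_u\sum_j(\mathcal L+\mathcal B)_{ij}\psi_j+s_i^{(n)}+b_{ii}p_l^{(n)}-\hat f_i,\tag{4}$$

where $\hat f_i$ estimates $f(p_i)$.

The *nominal trajectory* $z_i$ is the solution under exact compensation. It has the form $z_i=\gamma_i+\xi_i$, where the continuous path $\gamma_i$ does not depend on the offsets or on $f$. The agents obtain it online by running a copy of the exact-model loop, similarly to the auxiliary dynamics in [4]. We call $(\gamma_i)_{i\in\mathcal V}$ the *mission*. If the leader rests at the origin, then $\gamma_i=s_i$.

**Assumption 2.** The control graph has a spanning tree rooted at the leader, and every $\gamma_i$ stays in $[0,1]^d$.

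**Lemma 1.** For every $\delta>0$, every sufficiently large gain $c_u$ and all $T$,

$$\sup_{i,\,t\le T}|p_i-z_i|\le\delta\sup_{i,\,t\le T}|f(p_i)-\hat f_i|.$$

*Proof.* Put $e_i=p_i-z_i$ and $\tilde\psi_i=\varpi(\partial_t)e_i$. With zero initial conditions,

$$\dot{\tilde\psi}=-c_u(\mathcal L+\mathcal B)\tilde\psi+\big(\partial_t\varpi(\partial_t)-\partial_t^n\big)e+f-\hat f .$$

Both $e$ and the middle term are outputs of stable proper filters driven by $\tilde\psi$. Let $C'$ bound their $L^\infty$ gains. By Assumption 2, the entrywise nonnegative matrix $e^{-c_u(\mathcal L+\mathcal B)t}$ has integral $(\mathcal L+\mathcal B)^{-1}/c_u$. In supremum norms on $[0,T]$,

$$\|\tilde\psi\|\le c_u^{-1}|(\mathcal L+\mathcal B)^{-1}\mathbf 1|\,\big(C'\|\tilde\psi\|+\|f-\hat f\|\big).$$

For large $c_u$, absorb the first term into the left side and use $\|e\|\le C'\|\tilde\psi\|$. ∎

Lemma 1 reduces the control task to keeping the prediction error small along the trajectories. The required gain depends only on $\delta$, $\varpi$ and the control graph.

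## III. Limits of Cooperative Learning with Gaussian Processes

### A. Gaussian Process Regression

**Assumption 3.** At any time, an agent can take measurements of $f$ at its current position, with independent $\mathcal N(0,\sigma_o^2I)$ noise. Each component of $f$ is modeled by a GP with a Matérn kernel of smoothness $\nu$. It has norm at most a known $\bar f$ in the reproducing kernel Hilbert space $\mathcal H$ of that kernel.

All components are treated alike, so we argue with scalar functions. The space $\mathcal H$ is the Sobolev space of order $\nu+d/2$ on $\mathbb R^d$, with an equivalent norm [19]. For each fixed $\chi\in C_c^\infty$, scaling therefore gives

$$\|\chi((\cdot-x)/w)\|_{\mathcal H}\le Cw^{-\nu},\qquad0<w\le1.\tag{5}$$

Moreover, $\mathcal H$ embeds into the Hölder space $C^\nu(\mathbb R^d)$. We fix a centered ball $\mathcal F$ of $C^\nu$ that contains all $g$ with $\|g\|_{\mathcal H}\le\max\{1,2\bar f\}$. The functions in $\mathcal F$ are uniformly Lipschitz.

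Let $\mathbb D_j$ be the multiset of inputs measured by agent $j$, initially empty. For $0\le k\le m$, let $J_j(x)$ be the inverse of its posterior covariance matrix of $T_x^kf$. The posterior covariance function is the reproducing kernel of $\mathcal H$ under the squared norm in braces below. Hence

$$v^\top J_j(x)v=\min\Big\{\|g\|_{\mathcal H}^2+\sigma_o^{-2}\sum_{y\in\mathbb D_j}g(y)^2:\ T_x^kg=v\Big\}.\tag{6}$$

### B. Cooperative Online Learning

In *sharing of order $k$*, agent $i$ receives the posteriors of its neighbors for the $k$-jet at its position. It combines their precisions and its own with weights $\omega_j\in[0,1]$, which may be chosen anew at each time. The fused standard deviation $\hat\sigma_i$ of the function value is given by

$$\hat\sigma_i(x)^{-2}=\min_{v:\,v_1=1}\ \sum_{j\in\mathcal N_i\cup\{i\}}\omega_j\,v^\top J_j(x)v.\tag{7}$$

For $k=0$, this is $\sum_j\omega_j\sigma_j(x)^{-2}$, where $\sigma_j$ is the local posterior standard deviation. Unit weights give the product of experts. Weights with sum one give the generalized product [7], also known as covariance intersection [20]. The Bayesian committee machine (see [8]) and the convex combinations of the $\sigma_j$ used in [1] report values at least as large as the product of experts. The lower bound below therefore covers them too.

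A run is *$\varepsilon$-certified* if $\hat\sigma_i(p_i(t))\le\varepsilon$ for all $i$ and $t\ge0$, after any updates at time $t$. We write $M$ for the total number of measurements of all agents over all time.

### C. Lower Bound on the Number of Measurements

**Theorem 1.** Let Assumptions 1–3 hold, let $0\le k\le m$ and $\Lambda\ge1$, and let $\varepsilon\le c(\Lambda N)^{-C}$. For every graph $\mathcal G$ there is a mission with the following property. Suppose that, with probability at least $1/2$, a strategy is $\varepsilon$-certified under sharing of order $k$ and keeps $|p_i-z_i|\le\Lambda\varepsilon$ for all $i$ and $t$. Then

$$\mathbb EM\ge c\,\sigma_o^2\,\varepsilon^{-2-d/\nu}\,\Gamma_{(k+1)/\nu}(\mathcal G).$$

The strategy may be centralized and may know $f$, the mission and the offsets in advance.

*Proof.* Put $s=(k+1)/\nu$, let $S$ attain the maximum in (1), and put $q=1+\Delta(S)$. For a large constant $C_1$, define

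$$h=(C_1\varepsilon)^{1/\nu},\quad w=4q^sh,\quad r=\frac{w}{96q},\quad\bar r=\frac a{8N},\quad\vartheta=\Lambda\varepsilon.$$

Since $\nu>1$, the bound on $\varepsilon$ ensures $w\le\bar r$ and $\vartheta\le\min\{h,r\}/4$. It also makes the quantities

$$N\bar r^{-2\nu}\varepsilon^2\quad\text{and}\quad N(w/h)^{d-1}(\vartheta/r)^2\tag{8}$$

smaller than any prescribed constant.

*Mission.* Define the targets $\mathcal T=(w\mathbb Z\times(4h\mathbb Z)^{d-1})\cap[\frac14,\frac34]^d$, so that $|\mathcal T|\ge cq^{-s}h^{-d}$. The slices $\{y\in[0,1]^d:y_1\in w\mathbb Z\}$ are joined by the edge $E=[0,1]\times\{0\}^{d-1}$. Each agent in $S$ follows a polygonal path in the union of the slices and $E$ that visits every target, stopping smoothly at corners. For $j\notin S$, put $\gamma_j\equiv0\in E$.

*Hard targets.* Fix $i\in S$ and a shifted target $x\in\mathcal T+\xi_i$. For $j\in S\cap\mathcal N_i$, let $r_j=\operatorname{dist}(x_1,\xi_{j,1}+w\mathbb Z)$. Call the pair $(i,x)$ *hard* if

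$$\operatorname{dist}(x,E+\xi_j)\ge\bar r\ \ \text{for all }j\ne i,\qquad\sum_{j\in S\cap\mathcal N_i}r_j^{-2}\le r^{-2}.\tag{9}$$

The first condition fails only if $|x_2-\xi_{j,2}|<\bar r$ for some $j\neq i$. This has probability at most $N\bar r/a=1/8$.

Since $w\le a$, the density of $r_j$ is at most $2e/w\le6/w$. Thus $\mathbb E\min\{1,r^2/r_j^2\}\le12r/w$. By Markov's inequality, the second condition fails with probability at most $12qr/w=1/8$. Each pair is therefore hard with probability at least $3/4$.

*Test functions.* Consider a run that meets both requirements of the theorem, a hard pair, and a time at which $z_i=x$. Write $p=p_i$ and $v=(1,0,\dots,0)^\top$. Let $M_j(Q)$ count all measurements that agent $j$ ever takes in $Q$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in $Q(0,1)$ and equals one near the origin. We apply (5) and (6) in three cases.

(i) For $j=i$, the function $\chi((\cdot-p)/h)$ gives

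$$v^\top J_i(p)v\le Ch^{-2\nu}+\sigma_o^{-2}M_i(Q(x,5h/4)).$$

(ii) For $j\in\mathcal N_i\setminus S$, the function $\chi(2(\cdot-p)/\bar r)$ vanishes on $\mathbb D_j$. Hence $v^\top J_j(p)v\le C\bar r^{-2\nu}$.

(iii) For $j\in\mathcal N_i\cap S$, let $\beta$ be a point of $\xi_{j,1}+w\mathbb Z$ nearest to $x_1$. With $p_1$ denoting here the first coordinate of $p$, we have $r_j/2\le|\beta-p_1|\le w$. Take

$$g(y)=\Big(1-\Big(\frac{y_1-p_1}{\beta-p_1}\Big)^{k+1}\Big)\,\chi\Big(\frac{8(y-p)}w\Big).$$

Then $T_p^kg=v$ and $\|g\|_{\mathcal H}\le Cw^{k+1-\nu}r_j^{-k-1}$. If an input $y\in\mathbb D_j$ lies in the support of $g$, the corresponding nominal position is within $w/4$ of $x$. By (9), that position has first coordinate $\beta$. Hence $|y_1-\beta|\le\vartheta$ and $|g(y)|\le C\vartheta/r$.

By (9), the squared norms in case (iii) sum to at most $Cw^{-2\nu}(w/r)^{2k+2}\le Ch^{-2\nu}$. Inserting the three cases into (7) gives

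$$\varepsilon^{-2}\le Ch^{-2\nu}+CN\bar r^{-2\nu}+\sigma_o^{-2}\Big[M_i(Q(x,5h/4))+C\frac{\vartheta^2}{r^2}\sum_{j\in S\cap\mathcal N_i}M_j(Q(x,w/4))\Big].$$

By the choice of $C_1$ and by (8), the first two terms are each at most $\varepsilon^{-2}/4$. The bracket is therefore at least $\sigma_o^2/(2\varepsilon^2)$.

*Counting.* Sum the brackets over all hard pairs. For fixed $i$, the cubes $Q(x,5h/4)$ are disjoint, and each point lies in at most $(w/h)^{d-1}$ of the cubes $Q(x,w/4)$. By (8), each measurement contributes at most $2$ to the sum. Thus $M$ is at least $\sigma_o^2/(4\varepsilon^2)$ times the number of hard pairs.

For each pair, the probability that it is hard and that the run meets both requirements is at least $1/4$. Hence $\mathbb EM\ge\sigma_o^2|S||\mathcal T|/(16\varepsilon^2)$, which is the claim. ∎

The proof shows why sharing values loses information. The uncertainty of a neighbor grows linearly with the distance from its own trajectory, however smooth $f$ is. Several nearby trajectories would together determine the missing derivatives, but fusing means and variances does not extract them.

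**Remark 1.** Run the proof with a maximum independent set $S$. The function in case (i) then vanishes on the data of all neighbors. The bound $c\sigma_o^2\varepsilon^{-2-d/\nu}\alpha(\mathcal G)$ therefore holds even for an exact GP on the pooled data of each neighborhood.

**Remark 2.** Specially aligned offsets can cost more. Take $k=0$ and the complete $q$-partite graph with equal parts, where $q\asymp N^{1/\nu}$. A set that meets two parts has $\Delta(S)\ge|S|/2$, so $\Gamma_{1/\nu}\le CN^{1-1/\nu}$. Give the $l$-th part the offset $(lw/q,0,\dots,0)$ and take $S=\mathcal V$. Then (9) holds for every pair with $r=w/(2\sqrt{Nq})$. With $w=4(Nq)^{1/(2\nu)}h$, the same proof yields the graph factor $N(Nq)^{-1/(2\nu)}$, which exceeds $\Gamma_{1/\nu}$ by a power of $N$. A matching upper bound thus needs a condition such as Assumption 1.

The simulations in [1] use the squared exponential kernel. For it, the worst-case saving is at most polylogarithmic on every graph.

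**Proposition 1.** Replace the Matérn kernel by a squared exponential kernel $\kappa$, let $k=0$, and let constants also depend on $\sigma_o$. For the mission $\gamma_i\equiv0$, the conditions of Theorem 1 imply $\mathbb EM\ge cN\varepsilon^{-2}$. Conversely, agents within distance one of their nominal trajectories can be $\varepsilon$-certified on any mission, without cooperation, using $M\le CN\varepsilon^{-2}\ell^{d+1}$ measurements.

*Proof.* With probability at least $3/4$, the first coordinates of the offsets are separated by $r=a/(4N^2)$. Let $p=p_i(0)$ and $g=\kappa(\cdot,p)/\kappa(p,p)$. In (6), use $g$ for agent $i$. For a neighbor $j$, use $g(y)(\xi_{j,1}-y_1)/(\xi_{j,1}-p_1)$. This function has norm at most $C/r$ and modulus at most $2\Lambda\varepsilon/r$ on $\mathbb D_j$. Summing (7) over $i$ gives

$$N\varepsilon^{-2}\le CN^2r^{-2}+\sigma_o^{-2}\big(1+4N(\Lambda\varepsilon/r)^2\big)M,$$

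which proves the first claim.

For the second, let an agent measure whenever its own standard deviation is at least $\varepsilon$. After $M'\ge2$ measurements, the information gain is at least $\frac12M'\log(1+\varepsilon^2/\sigma_o^2)$. For this kernel on a fixed cube, it is at most $C\log^{d+1}M'$ [9, Theorem 5]. Solving for $M'$ gives the claim. ∎

## IV. Event-triggered Online Learning with Near-Optimal Data Cost

The trigger has two layers. A local rule keeps the model of an agent accurate along its own path. A distributed rule switches the local rule off in regions where the neighbors have learned enough. Both use a resolution $h\le1/2$ with $1/h\in\mathbb N$. In Theorem 3, $h^\nu$ is fixed as a small constant multiple of $\varepsilon$.

### A. Local Event-Trigger

At an *event*, an agent takes $n_b=\lceil C\ell\sigma_o^2h^{-2\nu}\rceil$ measurements at its current position. Its remaining uncertainty is described by the set

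$$\mathcal K_j(t)=\{g\in\mathcal F:\ |g|\le h^\nu\text{ on }\mathbb D_j(t)\},$$

which shrinks over time.

Divide $\mathbb R^d$ into closed *cells* of side $h$. For each cell, with center $x_c$, the agent stores a $\mu\times\mu$ matrix $W$, initially $h^\nu I$. While the local rule is on and $p_j$ lies in the cell, an event occurs as soon as

$$\big|W^{-1}\phi((p_j-x_c)/h)\big|\ge2.\tag{10}$$

The column of $W$ that corresponds to an entry of largest modulus is then replaced by $\phi((p_j-x_c)/h)$. This is the barycentric spanner update of Awerbuch and Kleinberg [21].

**Lemma 2.** An agent has at most $C\log(1/h)$ events per cell. Whenever its local rule is on, $|g(p_j(t))|\le Ch^\nu$ for all $g\in\mathcal K_j(t)$.

*Proof.* By Cramer's rule, each event at least doubles $|\det W|$. This determinant starts at $h^{\nu\mu}$ and never exceeds $\mu^{\mu/2}$, which proves the first claim.

On the cell, Taylor's theorem gives $g(x)=\theta^\top\phi((x-x_c)/h)+O(h^\nu)$ with $|\theta|\le C$. Each column of $W$ is either an initial column or the feature vector of a measured input. Hence $|W^\top\theta|\le Ch^\nu$. After any update, the left side of (10) is below $2$, and the second claim follows. ∎

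### B. Volume of the Region Learned by One Agent

An agent helps a neighbor if its model is accurate where that neighbor happens to be. We therefore need the volume of its region of accuracy. The first step is a lemma on polynomials.

Let $P:\mathbb R^d\to\mathbb R^\mu$ have degree at most $m$, and let $1\le j\le d$ and $K\ge1$. Call $y$ *$(j,K)$-regular* if there is a projection $\pi$ onto $j$ of the coordinates with the following property. For every $u$ with $|u-\pi y|\le1/K$, there is $y'$ such that

$$\pi y'=u,\qquad|y'-y|+|P(y')-P(y)|\le K|u-\pi y|.$$

Let $X_j(P,K)$ be the set of $y\in Q(0,2)$ with $|P(y)|\le1$ that are not $(j,K)$-regular. Note that $X_1\subseteq\dots\subseteq X_d$.

**Lemma 3.** There is $C_0=C_0(d,m)$ with the following property. For every integer $R\ge2$ there is $K$ such that, for all $P$ and $j$, the set $X_j(P,K)$ meets at most $C_0R^{j-1}$ cubes of any grid of mesh $1/R$.

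*Proof.* See the appendix. ∎

It is essential that $C_0$ does not depend on $R$, and that the coefficients of $P$ are unrestricted.

**Theorem 2.** Let $\zeta>0$, let $\mathcal K\subseteq\mathcal F$ be nonempty, and put $\Phi(x)=\sup_{g\in\mathcal K}|g(x)|$. If $0<h\le1$ and $\Phi\le h^\nu$ on a set $Z\subseteq[0,1]^d$, then

$$\operatorname{vol}\{x\in[-1,2]^d:\Phi(x)\le Ch^\nu\}\ \ge\ c\,\operatorname{vol}\big(Z+Q(0,h)\big)^{\nu+\zeta}.\tag{11}$$

*Proof.* Choose $R$ so large that $\beta=6^dC_0/R$ satisfies $\beta\le1/2$ and $\beta^{\nu-1+\zeta}\le R^{1-\nu}$. Let $K$ be given by Lemma 3. Increasing $h$ by a factor less than $R$ changes only the constants, so assume $h=R^{-n_*}$ for an integer $n_*$. Subdivide $[0,1]^d$ repeatedly into $R^d$ equal cubes, down to cells of side $h$.

*Step 1: polynomial models.* Let $Q$ be a cube of the subdivision, with side $t$ and center $x_Q$. For $g\in\mathcal K$, let $\theta_g^\top\phi(y)$ be the Taylor polynomial of $t^{-\nu}g(x_Q+ty)$ at $y=0$. On $Q(0,3)$, the remainder and its gradient are bounded by $C$.

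By John's ellipsoid theorem, there is a $\mu\times\mu$ matrix $U$ such that $|Uv|\le\sup_g|\theta_g^\top v|\le\mu|Uv|$ for all $v$. Put $P_Q=cU\phi$ with a small constant $c$. For $y,y'\in Q(0,3)$, we obtain

$$\Phi(x_Q+ty)\le(d+1)t^\nu\ \Longrightarrow\ |P_Q(y)|\le1,\tag{12}$$

$$|\Phi(x_Q+ty')-\Phi(x_Q+ty)|\le Ct^\nu\big(|P_Q(y')-P_Q(y)|+|y'-y|\big).\tag{13}$$

Call a child $Q'$ of $Q$ *$j$-good* if $3Q'$ does not meet $x_Q+tX_j(P_Q,K)$. By Lemma 3, at most $3^dC_0R^{j-1}$ children are not $j$-good.

*Step 2: counting cells.* Let a cell $Q_0$ have the ancestors $Q_0\subset Q_1\subset\dots\subset Q_{n_*}$. Let $e_j$ be the least $i<n_*$ for which $Q_i$ is $j$-good, and put $e_j=n_*$ if there is none. Then $e_1\le\dots\le e_d$. Write $e=\sum_je_j$.

Fix $(e_1,\dots,e_d)$ and choose the ancestors from the top down. For $i\ge e_d$, there are at most $R^d$ choices of $Q_i$. For $i<e_d$, there are at most $3^dC_0R^{d-\#\{j:\,e_j>i\}}$ choices. The fraction of cells with this tuple is therefore at most $(3^dC_0/R)^e$. At most $2^{de}$ tuples have sum $e$. Hence the fraction of cells with $e\ge\bar e$ is at most $2\beta^{\bar e}$.

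Let $\theta$ be the fraction of cells that meet $Z$. We may assume $\theta>0$, and we have $\operatorname{vol}(Z+Q(0,h))\le3^d\theta$. Take the least integer $\bar e$ with $2\beta^{\bar e}\le\theta/2$. At least $\theta h^{-d}/2$ cells meet $Z$ and have $e<\bar e$. For these cells,

$$R^{(1-\nu)e}\ge\beta^{(\nu-1+\zeta)e}\ge(\theta/4)^{\nu-1+\zeta}.\tag{14}$$

*Step 3: moving within the sublevel set.* Fix such a cell $Q_0$, and put $\rho_j=c_1hR^{(1-\nu)e_j}$ with a small constant $c_1\le1/(dK)$. Then $\rho_1\ge\dots\ge\rho_d$.

Let $x\in3Q_0$ satisfy $\Phi(x)\le(d+1)h^\nu$. We claim that there is a projection $\pi$ onto $j$ coordinates such that every $u$ with $|u-\pi x|\le\rho_j$ has a lift $x'$ with

$$\pi x'=u,\qquad|x'-x|\le K\rho_j,\qquad\Phi(x')\le\Phi(x)+h^\nu.\tag{15}$$

If $e_j<n_*$, work in the cube $Q_{e_j+1}$, of side $t=R^{e_j+1}h$. Since $x\in3Q_{e_j}$, (12) shows that $x$ corresponds to a $(j,K)$-regular point. By (13), lifting increases $\Phi$ by at most $CKt^{\nu-1}\rho_j=CKR^{\nu-1}c_1h^\nu$. This is at most $h^\nu$ for small $c_1$. If $e_j=n_*$, then $\rho_j=c_1h^\nu$, and (15) holds because $\Phi$ is Lipschitz.

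*Step 4: volume.* Put $r_j=K(\rho_j+\dots+\rho_d)\le dK\rho_j\le h$ and $\Omega=\{\Phi\le(d+1)h^\nu\}$. We show by downward induction on $j$ that

$$\Phi(x)\le jh^\nu\ \text{ and }\ Q(x,r_j)\subseteq3Q_0\quad\Longrightarrow\quad\operatorname{vol}(\Omega\cap Q(x,r_j))\ge c\rho_j^{\,j}\rho_{j+1}\cdots\rho_d.$$

For $j=d$, (15) gives $Q(x,\rho_d)\subseteq\Omega$. For $j<d$, take a grid of spacing $3r_{j+1}$ in the $j$-dimensional cube $Q(\pi x,\rho_j)$, with at least $c(\rho_j/\rho_{j+1})^j$ points. Their lifts $x'$ satisfy $\Phi(x')\le(j+1)h^\nu$. The cubes $Q(x',r_{j+1})$ are disjoint and lie in $Q(x,r_j)$. Applying the induction hypothesis in each of them completes the step.

For $j=1$ and $x\in Z\cap Q_0$, this gives $\operatorname{vol}(\Omega\cap3Q_0)\ge ch^dR^{(1-\nu)e}$. The cubes $3Q_0$ lie in $[-1,2]^d$ and have bounded overlap. Summing over the cells in (14) proves (11). ∎

Theorem 2 says that an agent that has visited a fraction $\theta$ of the cells is accurate on a volume of almost $\theta^\nu$, whatever the shape of its path. Under random offsets, about $\theta^{-\nu}$ such neighbors cover the region. The following trigger is built on this count.

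### C. Distributed Event-Trigger

Divide $\mathbb R^d$ into closed *blocks* $B$ with side $h_B$ and centers $x_B$. Choose

$$(h_B,s)=\big(1,\tfrac1{\nu+\zeta}\big)\ \text{ for }k=0,\qquad(h_B,s)=(h,1)\ \text{ for }k=m.$$

Put $Z_j(t)=\gamma_j([0,t])$. From its own past path, agent $j$ computes the *load*

$$\theta_j^B(t)=\int_{Z_j(t)+Q(0,h)}\varrho(x_B-y)\,dy.$$

This is the probability, over $\xi_j$, that $z_j([0,t])$ meets $Q(x_B,h)$. The load is nondecreasing in $t$. It is also continuous, because positive level sets of a distance function have measure zero. For $\varepsilon\le cN^{-C}$, it starts at a value of at most $(h/a)^d<1/N$. By (3),

$$\theta_j^B(t)\le C\varrho(x_B)\operatorname{vol}(Z_j(t)+Q(0,h))\le Ce^{-|x_B|/a}.\tag{16}$$

Fix $\delta>0$ and let $|y-x_B|\le4$. Each of the cubes $Q(y,\delta h)$ and $Q(x_B,h)$ is covered by boundedly many translates of the other. Thus (3) also gives

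$$c\,\theta_j^B(t)\le\Pr\{z_j([0,t])\text{ meets }Q(y,\delta h)\}\le C\,\theta_j^B(t).\tag{17}$$

Let $L=C\ell$ with a large constant. For each block $B$, the agents proceed as follows.

1. Each agent starts *active*, with level $\lambda_j=0$.
2. When the load of an active agent reaches the next of the values $1/N,2/N,4/N,\dots$, it adopts that value as its level and announces it to its neighbors.
3. Agent $i$ *retires* from $B$ at the first time $\tau_i^B$ at which
$$\sum_{j\in\mathcal N_i}\lambda_j^{1/s}\ge L.\tag{18}$$
It then keeps its level and makes no further announcements for $B$. If (18) never holds, $\tau_i^B=\infty$.

Simultaneous announcements are processed in index order, and (18) is checked after each one. The local rule of agent $i$ is on at time $t$ exactly when $|p_i-z_i|\le h^\nu$ and some block $B$ satisfies $z_i(t)\in5B$ and $t\le\tau_i^B$.

The loads, levels and retirement times depend on the mission but not on the offsets, the noise or $f$. This preserves independence between the agents in closed loop. By (16), announcements occur only in blocks with $|x_B|\le C\log(2N)$.

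**Lemma 4.** The expected total number of events is at most $C\ell^2h^{-d}\,\Gamma_s(\mathcal G)\log^{d+1}(2N)$.

*Proof.* Fix $B$ and a level $\lambda\le1$, and let $S_\lambda$ be the set of agents that announce it. An agent is active when it announces. By (18), fewer than $L\lambda^{-1/s}$ of its neighbors have announced $\lambda$ before it. The subgraph induced by $S_\lambda$ thus has average degree below $2L\lambda^{-1/s}$, and at least half of its vertices have degree at most $4L\lambda^{-1/s}$. Applying (1) to these vertices gives

$$|S_\lambda|\le2\Gamma_s\,(1+4L\lambda^{-1/s})^s\le10L\Gamma_s/\lambda.$$

At time $\tau_j^B$, the load of agent $j$ is at most $\max\{1/N,2\lambda_j\}$. There are at most $1+\log_2N$ positive levels. Together with (16), this gives

$$\sum_j\theta_j^B(\tau_j^B)\le C\min\{L\Gamma_s\log(2N),\ Ne^{-|x_B|/a}\}.\tag{19}$$

Agent $j$ has an event in a cell $Q$ only if, for some $B$, the cube $3Q$ meets both $5B$ and $z_j([0,\tau_j^B])$. For each $B$, at most $C(h_B/h)^d$ cells satisfy the first condition. By (17) and Lemma 2, the expected number of events is at most

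$$C\ell\,(h_B/h)^d\sum_B\sum_j\theta_j^B(\tau_j^B).$$

Use the first bound in (19) for $|x_B|\le2\log(2N)$ and the second for all other blocks. ∎

Lemma 4 bounds the cost. The next lemma shows that the agents do not retire too early.

**Lemma 5.** With probability at least $1-\varepsilon/2$ over the offsets, the following holds for all $i$ and $t$. Suppose that $|p_j-z_j|\le h^\nu$ on $[0,t]$ for all $j$. Then there is a set $\mathcal J\subseteq\mathcal N_i\cup\{i\}$ of at most $C$ agents such that any functions $g_j\in\mathcal K_j(t)$, $j\in\mathcal J$, with a common $k$-jet at $p_i(t)$ satisfy $|g_j(p_i(t))|\le Ch^\nu$. For $k=0$, one agent suffices.

*Proof.* If the local rule of agent $i$ is on, take $\mathcal J=\{i\}$ and use Lemma 2. Otherwise, let $B$ be a block that contains $p_i(t)$. Then $z_i(t)\in5B$, so $t>\tau_i^B$.

Consider the neighbors that had announced when $i$ retired, and let $t_j$ be the time of the last such announcement of $j$. These times are deterministic. They satisfy $t_j\le\min\{\tau_i^B,\tau_j^B\}$ and

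$$\sum_j\theta_j^B(t_j)^{1/s}\ge L.\tag{20}$$

By Lemma 2 and the Lipschitz property of $\mathcal F$, every $g\in\mathcal K_j(t)$ satisfies

$$|g|\le Ch^\nu\quad\text{on }z_j([0,t_j])\cap5B.\tag{21}$$

We now choose finitely many test points $x\in B$, and events $A_j(x)$ that depend only on $\xi_j$.

*Case $k=0$.* The test points form an $h^\nu$-net of $B$. Let $\hat Z_j$ be the set on the left of (11), for $Z=Z_j(t_j)$ and $\mathcal K=\{g\in\mathcal F:|g|\le h^\nu\text{ on }Z\}$. Put $A_j(x)=\{x-\xi_j\in\hat Z_j\}$. By (3), Theorem 2, (16) and the boundedness of $\varrho$,

$$\Pr A_j(x)\ge c\,\varrho(x_B)\operatorname{vol}(Z+Q(0,h))^{\nu+\zeta}\ge c\,\theta_j^B(t_j)^{1/s}.$$

On $A_j(x)$, the whole path $z_j$ lies in $Q(x,2)\subseteq5B$. By (21), $g(\cdot+\xi_j)/C\in\mathcal K$ for all $g\in\mathcal K_j(t)$, so $|g(x)|\le Ch^\nu$. If this occurs at the test point nearest to $p_i(t)$, then $\mathcal J=\{j\}$ has the required property.

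*Case $k=m$.* The test points form an equispaced tensor grid of $(m+1)^d$ points in $B$, which determines polynomials of degree at most $m$. By continuity and scaling, there is $\delta\in(0,1)$ such that $\sup_B|P|\le C\max_x|P(x')|$ for all such polynomials $P$ and all choices $x'\in Q(x,\delta h)$.

Let $A_j(x)$ be the event that $z_j([0,t_j])$ meets $Q(x,\delta h)$. By (17), $\Pr A_j(x)\ge c\,\theta_j^B(t_j)$. Suppose that for each test point some $A_j(x)$ occurs, at a point $x'$, and let $\mathcal J$ contain one such agent per test point. By (21) and Taylor's theorem, the common Taylor polynomial $P$ of the $g_j$ at $p_i(t)$ satisfies $|P(x')|\le Ch^\nu$ for every $x$. Hence $|P(p_i(t))|\le Ch^\nu$.

In both cases, the events $A_j(x)$ are independent over $j$. By (20), none of them occurs with probability at most $e^{-cL}$. There are at most $\varepsilon^{-C}$ triples $(i,B,x)$ with $\tau_i^B<\infty$. A union bound and the choice of $L$ finish the proof. ∎

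### D. Control Performance and Zeno Behavior

It remains to specify $\hat f_i$. For adaptively collected data, the standard error bound for the GP mean contains an information-gain factor [9]. To avoid this loss, we use kernel-based set-membership estimates, in the spirit of [22].

Let $\mathcal C_j$ consist of all $g$ with $\|g\|_{\mathcal H}\le\bar f$ that match the averaged measurement of each event of agent $j$ to within $h^\nu/2$. Queried at $x$, agent $j$ returns the convex set $T_x^k\mathcal C_j$, which is an interval for $k=0$. Agent $i$ picks a jet in the intersection of these sets over $\mathcal N_i\cup\{i\}$ and uses its first entry as $\hat f_i$. If the intersection is empty, it uses zero. It queries at time zero and whenever it has moved by $h^\nu$ since the last query, and holds the estimate in between.

**Theorem 3.** Let Assumptions 1–3 hold, let $k\in\{0,m\}$ and $\zeta>0$, and let $\varepsilon\le\min\{\sigma_o,cN^{-C}\}$. Use the trigger and the estimate above in (4), with a sufficiently large gain that does not depend on $\varepsilon$. Then, for every graph and every mission,

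$$\mathbb EM\le CN^\zeta\log^3(1/\varepsilon)\;\sigma_o^2\,\varepsilon^{-2-d/\nu}\,\Gamma_{(k+1)/\nu}(\mathcal G).$$

With probability at least $1-\varepsilon$, the run is $\varepsilon$-certified with weights of sum one, and for all $i$ and $t\ge0$,

$$|f(p_i)-\hat f_i|\le\varepsilon,\qquad|p_i-z_i|\le\varepsilon.$$

In every run, the numbers of events and announcements over $[0,\infty)$ are finite.

*Proof.* Agent $i$ has events only within distance $h^\nu$ of $\xi_i+[0,1]^d$. By Lemma 2, it has at most $C\ell h^{-d}$ of them. Announcements involve finitely many blocks and levels. Queries cannot accumulate in finite time, since the estimates are bounded and the speeds are therefore locally bounded. Zeno behavior is thus excluded, and the closed loop is well defined.

Since $\varepsilon\le\sigma_o$, we have $n_b\le C\ell\sigma_o^2\varepsilon^{-2}$. Multiply this by the bound of Lemma 4. For $k=m$, use $\Gamma_1=\Gamma_{(m+1)/\nu}$. For $k=0$, use $\Gamma_{1/(\nu+\zeta)}\le N^{\zeta/\nu^2}\Gamma_{1/\nu}$. In both cases, $CN^\zeta$ absorbs the remaining factors in $N$. This proves the bound on $\mathbb EM$.

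By the Gaussian tail bound and the choice of $n_b$, all averaged measurements have error at most $h^\nu/2$ with probability at least $1-\varepsilon/2$. Assume this event and the event of Lemma 5. Then $f\in\mathcal C_j$ for all $j$.

Let $T$ be the first time at which some $|p_i-z_i|$ equals $h^\nu$. At any query up to time $T$, the chosen jet equals $T^k_{p_i}g_j$ with $g_j\in\mathcal C_j$ for each $j\in\mathcal N_i\cup\{i\}$. The functions $g_j-f$ lie in $\mathcal K_j$ and have a common jet. Lemma 5 and the Lipschitz property of $f$ give $|f(p_i)-\hat f_i|\le Ch^\nu$ on $[0,T]$. By Lemma 1, a sufficiently large gain gives $|p_i-z_i|\le h^\nu/2$ on $[0,T]$. Hence $T=\infty$.

Finally, use uniform weights on the set $\mathcal J$ of Lemma 5. Let $v$ attain the minimum in (7) at $p_i(t)$, and let $g_j$ attain (6) for this $v$. Each minimum in (6) is at most $|\mathcal J|\hat\sigma_i^{-2}$. The functions $\hat\sigma_i|\mathcal J|^{-1/2}g_j$ therefore have $\mathcal H$-norm at most one, and modulus at most $\sigma_o/\sqrt{n_b}\le h^\nu$ on $\mathbb D_j$. They lie in $\mathcal K_j(t)$ and have a common jet with first entry $\hat\sigma_i|\mathcal J|^{-1/2}$. Lemma 5 gives $\hat\sigma_i\le Ch^\nu$.

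Taking $h^\nu$ to be a sufficiently small constant multiple of $\varepsilon$ proves all claims. ∎

Theorems 1 and 3 together determine the data cost. Let $M_k^*(\mathcal G)$ be the infimum of the worst-case value of $\mathbb EM$, over strategies that meet the requirements of Theorem 1 with $\Lambda=1$ on every mission.

**Corollary 1.** Let Assumptions 1–3 hold. Fix $\sigma_o$ and put $\varepsilon=N^{-b}$ for a sufficiently large fixed $b$. Uniformly over graphs, as $N\to\infty$,

$$M_0^*(\mathcal G)=N^{o(1)}\,\varepsilon^{-2-d/\nu}\,\Gamma_{1/\nu}(\mathcal G),\qquad M_m^*(\mathcal G)=N^{o(1)}\,\varepsilon^{-2-d/\nu}\,\alpha(\mathcal G).$$

On the complete graph, the saving over no communication is $N^{1-o(1)}$ for $k=m$ and for no smaller $k$.

*Proof.* Here $\ell=N^{o(1)}$, and $\zeta>0$ is arbitrary in Theorem 3. For the last claim, $\Gamma_s=N$ on the edgeless graph, while $\Gamma_{(k+1)/\nu}=N^{1-(k+1)/\nu}$ on the complete graph for $k<m$. ∎

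## V. Examples

The table lists the graph factors in Corollary 1, computed from (1) and (2).

| Communication graph | Values only ($k=0$) | Derivatives ($k=\lfloor\nu\rfloor$) |
|---|---|---|
| No links | $N$ | $N$ |
| Disjoint cliques of size $q$ | $Nq^{-1/\nu}$ | $N/q$ |
| Complete graph | $N^{1-1/\nu}$ | $1$ |

For a fully connected team that shares values only, the saving is about $N^{2/3}$ with the Matérn-$3/2$ kernel and about $N^{2/5}$ with the Matérn-$5/2$ kernel.

The cost of sharing values is not determined by $N$ and $\alpha$. A union of $\sqrt N$ cliques of size $\sqrt N$ has $\alpha=\sqrt N$ and $\Gamma_{1/\nu}=N^{1-1/(2\nu)}$. One large clique together with $\sqrt N-1$ isolated agents has the same $\alpha$. Its factor $\Gamma_{1/\nu}\le N^{1-1/\nu}+\sqrt N$ is smaller by a power of $N$.

## VI. Conclusions

For smooth Matérn kernels, randomly offset formations and sufficiently high accuracy, the worst-case data cost of cooperative event-triggered learning is determined on every graph, up to factors subpolynomial in $N$ and polylogarithmic in $1/\varepsilon$. The content of the messages decides this cost. Means and variances give the factor $\Gamma_{1/\nu}(\mathcal G)$, while predicted derivatives up to order $\lfloor\nu\rfloor$ give $\alpha(\mathcal G)$.

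The lower bound concerns the uncertainty reported by the fusion rules (7), not the realized error for a particular $f$. It does not cover relaying, or methods such as nested Kriging [11] that use covariances between experts. For $0<k<\lfloor\nu\rfloor$, no matching upper bound is proved. The exact cost for adversarial offsets, which can be larger by Remark 2, also remains open.

## Appendix

*Proof of Lemma 3.* We use standard facts about semialgebraic families [15], [23].

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
- A semialgebraic family of surjections has a semialgebraic family of sections.
- A semialgebraic map is $C^1$ on an open subset of full measure in its domain, and the boundary of a semialgebraic set has measure zero.
- The number of connected components is uniformly bounded within a family.

We say that an object has *bounded complexity* if it belongs to a family that depends only on $d$ and $m$. The coefficients of $P$, the number $K$ and all thresholds are parameters of the family. In particular, $X_j(P,K)$ has bounded complexity.

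*A covering bound.* A set $X\subseteq Q(0,2)$ of bounded complexity meets at most

$$C\sum_{I\subseteq\{1,\dots,d\}}R^{|I|}\operatorname{vol}_{|I|}(\pi_IX)\tag{22}$$

cubes of a grid of mesh $1/R$. Here $\pi_I$ is the coordinate projection, and the term for $I=\emptyset$ is one. This is a form of Vitushkin's bound, and we recall the argument (cf. [16]).

In each cube that meets $X$, take a face of least dimension that meets $X$. Its affine hull is $\pi_I^{-1}(u)$ for some $I$ and some grid point $u\in\pi_IX$. By minimality, the relative interior of the face contains a whole connected component of $X\cap\pi_I^{-1}(u)$. The number of cubes is thus at most $C$ times the total number of grid points in the sets $\pi_IX$. Translating the grid changes the number of cubes by a factor of at most $3^d$. Averaging over translations gives (22).

*Small projections.* We claim that for every $\delta\in(0,1)$ there is $K$ such that $\operatorname{vol}_j(\pi X_j(P,K))\le\delta$ for all $P$, all $j$ and all projections $\pi$ onto $j$ coordinates.

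Suppose that $Y=\pi X_j(P,K)$ has larger volume. Choose a section $\varsigma:Y\to X_j(P,K)$ of bounded complexity, and put $F=(\varsigma,P\circ\varsigma)$. Then $|F|\le2$. Let $Y_0$ be the set of interior points of $Y$ near which $F$ is $C^1$. It has bounded complexity and full measure in $Y$.

On each axis-parallel line, $Y_0$ splits into boundedly many intervals on which every component of $F$ is monotone. Therefore $\int_{Y_0}|DF|\le C_2$, with $C_2$ depending only on $d$ and $m$. By Markov's inequality, the open set $Y_1=\{u\in Y_0:|DF(u)|<2C_2/\delta\}$ has volume at least $\delta/2$.

The boundary of $Y_1$ has measure zero and bounded complexity. By (22) in dimension $j$, the cubes of mesh $1/R'$ that meet it have total volume at most $C/R'$. Fix an integer $R'>2C/\delta$. Then some cube meets $Y_1$ but not its boundary, so it lies in $Y_1$.

On that cube, $F$ is Lipschitz with constant $2C_2/\delta$. If $u_0$ is its center, then $\varsigma(u_0)$ is $(j,K)$-regular whenever $K\ge\max\{2R',4C_2/\delta\}$. This contradicts $\varsigma(u_0)\in X_j(P,K)$ and proves the claim.

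*Conclusion.* Apply the claim with $\delta=R^{-d}$, and insert $X=X_j(P,K)$ into (22). Each term with $|I|\ge j$ is at most $4^d$, and each term with $|I|<j$ is at most $4^dR^{j-1}$. The constant in (22) does not depend on $K$ or $R$, which proves the lemma. ∎
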